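# A SHORT PROOF OF SEMIGROUP GENERATION FOR GAS FLOW IN PIPE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear part of the semilinear gas equations on a finite network without isolated nodes, with constant positive coefficients on each pipe, constant compression factors and time-dependent nodal outflows. A theorem of Rüffler, Mehrmann and Hante states that the forward evolution of this system is given by a strongly continuous semigroup on an $L^2$-space. We prove this theorem by one explicit substitution $z\mapsto z-Nz$ with $N^2=0$. The substitution removes all coupling conditions and changes the equation only by a bounded term. The theorem thereby reduces to translations and the bounded perturbation theorem.

**Keywords.** Gas Networks, Coupling Conditions, Strongly Continuous Semigroups, Similarity, Bounded Perturbations

## 1. Introduction

Simulation and optimization of gas transport rely on models in which hyperbolic equations on the pipes are joined by algebraic conditions at junctions, compressors, suppliers and customers. Adjoint-based methods require such models to be well-posed. In their work on optimal model switching, Rüffler, Mehrmann and Hante obtain well-posedness from a semigroup generation theorem [13, Theorem 3.1], in which the future outflows at the nodes are part of the state. Their argument constructs a solution along characteristics, checks the equation and the coupling conditions, and continues the solution in time. It then treats uniqueness by an energy computation and invokes a characterization of generators through the Cauchy problem.

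Several general methods are available for problems of this kind. The Lumer–Phillips approach, see, e.g., [2, Appendix A] and [10], requires an inner product in which the boundary terms have the right sign, followed by a range condition or a computation of the adjoint. Matrix criteria for port-Hamiltonian and telegraph systems are developed in [1, 8, 9]. The closest general result is due to Engel and Kramar Fijavž [4, Theorem 2.4], who treat intervals and half-lines together. They start from rotations and shifts, as we do, and perturb the *domain* of the generator. This requires admissibility estimates for the boundary operators and the inversion of an input-output map. These methods cover many boundary conditions that we do not consider.

The contribution of this note is a proof of the theorem of [13] in which the coupling conditions are dealt with by algebra alone. We write down a bounded operator $N$ with $N^2=0$ such that $I-N$ turns the coupling conditions into the condition that the density vanishes at both ends of every pipe. The network operator is then similar to a bounded perturbation of the generator of a direct sum of translations. No solution on the network has to be constructed, and no uniqueness argument, energy or trace estimate, resolvent or adjoint is needed.

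The ingredients have precedents. Riemann invariants and d'Alembert's reflection are classical, and our map $\Phi$ below is, up to normalization and signs, the expression for the nodal density in [13]. Subtracting a lifting of boundary data goes back at least to Fattorini [6] and is used for gas networks in [3]. Triangular factorizations of operator matrices with coupled domains appear in [11], and similarities between vertex conditions for graph Laplacians appear in [7]. It is also standard that a Lipschitz change of unknowns alters a first order operator by a bounded term, see the end of the proof of [4, Theorem 2.4]. What we have not found in earlier work is the use of the outflow variables to build a square-zero transformation that removes all coupling conditions at once.

Section 2 recalls the model. Section 3 contains the theorem and its proof, and Section 4 concludes.

## 2. The network model

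**2.1. Pipes.** Let $(V,E)$ be a finite directed graph without self-loops, with $m$ nodes and edges $e_1,\dots,e_n$. We write $\delta v$ for the set of edges incident to $v$ and assume $\delta v\neq\emptyset$ for every node, as is implicit in [13]. The edge $e_j$ is a pipe $[0,L_j]$ with $L_j>0$. Without friction and gravity, its density and flux $z^j=(\varrho^j,q^j)^\top$ satisfy

$$
\partial_t z^j+A^j\partial_x z^j=0,\qquad A^j=\frac1{\varepsilon_j}\begin{bmatrix}0&1\\ c_j^2&0\end{bmatrix}, \tag{1}
$$

with arbitrary constants $\varepsilon_j,c_j>0$.

**2.2. Nodes.** For $e_j\in\delta v$ we set

$$
(x_v^j,\sigma_v^j)=\begin{cases}(L_j,\,1),&\text{if $e_j$ ends in $v$,}\\ (0,\,-1),&\text{if $e_j$ starts in $v$.}\end{cases}
$$

Each pipe end carries an arbitrary constant $\alpha_v^j>0$, which allows for compressors. The coupling conditions at $v$ are

$$
\alpha_v^j\,\varrho^j(x_v^j)\ \text{ has the same value for all } e_j\in\delta v, \tag{2}
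$$

$$
\sum_{e_j\in\delta v}\sigma_v^j\,q^j(x_v^j)=q^v(0). \tag{3}
$$

Here $q^v(s)$, $s\ge0$, is the outflow prescribed at $v$ for $s$ time units from now. It therefore evolves by $\partial_tq^v=\partial_sq^v$.

## 3. Semigroup generation on networks

A state $z=((z^j)_j,(q^v)_v)$ is an element of

$$
Z=\bigoplus_{j=1}^nL^2((0,L_j),\mathbb R^2)\ \oplus\ L^2((0,\infty),\mathbb R^m).
$$

Let $W\subset Z$ consist of the states whose components are in $H^1$, that is, locally absolutely continuous with square integrable derivative. Define $\mathcal L\colon W\to Z$ by

$$
(\mathcal Lz)^j=-A^j\partial_xz^j,\qquad(\mathcal Lz)^v=\partial_sq^v,
$$

and consider the coupled and the decoupled domain

$$
\begin{aligned}
D&=\{z\in W\mid \text{(2) and (3) hold for all }v\in V\},\\
D_0&=\{z\in W\mid \varrho^j(0)=\varrho^j(L_j)=0\text{ for all }j\}.
\end{aligned}
$$

In the notation of [13], we have $\mathcal L|_D=-\operatorname{diag}(A,B)$, and the equation $\dot z+\operatorname{diag}(A,B)z=0$ studied there is $\dot z=\mathcal Lz$. Remark 3.3 comments on the sign.

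We use three textbook facts, in which "generator" means generator of a strongly continuous semigroup.

- **Translations** [5, Section II.2]. The derivative with domain $H^1$ generates the left shift on $L^2(0,\infty)$ and the rotation group on $L^2$ of a circle.
- **Similarity** [5, Section II.2]. If $G$ generates $T(t)$ and $S$ is an isomorphism of Banach spaces, then $S^{-1}GS$ with domain $S^{-1}D(G)$ generates $S^{-1}T(t)S$.
- **Bounded perturbation** [12, Chapter 3, Theorem 1.1]. If $G$ is a generator and $K$ is bounded, then $G-K$ with domain $D(G)$ is a generator.

**Theorem 3.1** ([13, Theorem 3.1]). *For every network as in Section 2, the operator $\mathcal L|_D$ generates a strongly continuous semigroup on $Z$.*

*Proof.* *Step 1: $\mathcal L|_{D_0}$ is a generator.* This operator is a direct sum over nodes and pipes. On each $q^v$ it generates the left shift. On the pipe $e_j$, the formula

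$$
w(\pm x)=q^j(x)\pm c_j\varrho^j(x),\qquad 0<x<L_j,
$$

defines an isomorphism $z^j\mapsto w$ onto $L^2(\mathbb R/2L_j\mathbb Z)$. The conditions $\varrho^j(0)=\varrho^j(L_j)=0$ say that the two halves of $w$ join continuously. Hence the domain becomes $H^1$ of the circle, and $-A^j\partial_x$ becomes $-(c_j/\varepsilon_j)\partial_x$, which generates rotations.

*Step 2: The substitution.* Fix $0<\tau<\min_j\varepsilon_jL_j/(2c_j)$ and parametrize the ends of the pipes by the travel time to the node,

$$
\xi_v^j(s)=x_v^j-\sigma_v^j\frac{c_j}{\varepsilon_j}\,s,\qquad 0\le s\le\tau .
$$

These end segments are pairwise disjoint. Put $a_v=\sum_{e_j\in\delta v}c_j/\alpha_v^j>0$ and $Y=L^2((0,\tau),\mathbb R^m)$. Define bounded operators $\Phi\colon Z\to Y$ and $\Gamma\colon Y\to Z$ by

$$
(\Phi z)_v(s)=\sum_{e_j\in\delta v}\big(c_j\varrho^j+\sigma_v^jq^j\big)(\xi_v^j(s))-q^v(s),
$$

$$
(\Gamma\varphi)^j(\xi_v^j(s))=\frac{\varphi_v(s)}{a_v\alpha_v^j}\begin{bmatrix}1\\ \sigma_v^jc_j\end{bmatrix},\qquad(\Gamma\varphi)^v(s)=2\varphi_v(s)
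$$

for $0<s<\tau$, with $\Gamma\varphi=0$ on the remaining parts of the pipes and half-lines. Then

$$
(\Phi\Gamma\varphi)_v=\sum_{e_j\in\delta v}\frac{2c_j}{a_v\alpha_v^j}\,\varphi_v-2\varphi_v=0. \tag{4}
$$

With $\chi(s)=1-s/\tau$, set

$$
Nz=\Gamma(\chi\,\Phi z),\qquad S=I-N .
$$

By (4) we have $N^2=0$, so $S$ is an isomorphism of $Z$ with inverse $I+N$. Since $\chi(\tau)=0$, the extension by zero creates no jumps. Thus $NW\subset W$, and so $SW=W$.

*Step 3: $SD=D_0$.* Let $z\in W$ and $v\in V$. Since $\chi(0)=1$, the densities of $Sz$ all vanish at $v$ if and only if

$$
\alpha_v^j\,\varrho^j(x_v^j)=\frac{(\Phi z)_v(0)}{a_v}\qquad\text{for all }e_j\in\delta v. \tag{5}
$$

Clearly (5) implies (2). If (2) holds with common value $r$, then

$$
(\Phi z)_v(0)=a_vr+\sum_{e_j\in\delta v}\sigma_v^jq^j(x_v^j)-q^v(0),
$$

so (5) is then equivalent to (3). Hence $Sz\in D_0$ if and only if $z\in D$.

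*Step 4: $S$ changes $\mathcal L$ by a bounded term.* The row $(c_j,\sigma_v^j)$ in $\Phi$ and the column $(1,\sigma_v^jc_j)^\top$ in $\Gamma$ are a left and a right eigenvector of $A^j$ for the eigenvalue $\lambda=\sigma_v^jc_j/\varepsilon_j$. Along $\xi_v^j$ we have $-\lambda\partial_x=\partial_s$, and $\mathcal L$ acts as $\partial_s$ on $q^v$ as well. Therefore

$$
\Phi\mathcal Lz=(\Phi z)',\qquad \mathcal L\Gamma\varphi=\Gamma\varphi'
$$

for $z\in W$ and for $\varphi\in H^1((0,\tau),\mathbb R^m)$ with $\varphi(\tau)=0$. Taking $\varphi=\chi\Phi z$, the product rule gives

$$
\mathcal LNz=N\mathcal Lz-Kz,\qquad\text{where }K=\tau^{-1}\Gamma\Phi\text{ is bounded on }Z .
$$

Since $KS=K$ by (4), this says $S\mathcal Lz=(\mathcal L-K)Sz$ for all $z\in W$. Together with Step 3, we obtain the identity

$$
\mathcal L|_D=S^{-1}\big(\mathcal L|_{D_0}-K\big)S, \tag{6}
$$

including equality of domains. The right-hand side is a generator by Step 1, bounded perturbation and similarity. $\square$

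**Remark 3.2.** The decisive choice is the entry $2\varphi_v$ in $\Gamma$. Step 3 does not depend on it, because $D_0$ places no boundary condition on the outflows. If the entry were omitted, we would have $\Phi\Gamma=2I$ and $\Phi Sz=(1-2\chi)\Phi z$, so the substitution would degenerate where $\chi=1/2$. Including it gives $\Phi\Gamma=0$, which makes $S$ invertible for all compression factors and wave speeds.

**Remark 3.3.** In [13] the operator $\operatorname{diag}(A,B)$ itself is called the generator, while the equation solved is $\dot z+\operatorname{diag}(A,B)z=0$. With the convention $\dot z=Gz$ used here, the sign must be the one in Theorem 3.1. Indeed, for $\mu>0$ the solutions $z\in W$ of $-\mathcal Lz=\mu z$ form a space of dimension $2n+m$: there are two for each pipe, and $e^{-\mu s}$ for each node. Conditions (2) and (3) are only $\sum_v|\delta v|=2n$ linear equations. Hence every $\mu>0$ is an eigenvalue of $-\mathcal L|_D$, which is impossible for a generator.

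Friction and model switching are now included in the usual way. Globally Lipschitz source terms $f^j\colon\mathbb R^2\to\mathbb R^2$ in (1) induce a globally Lipschitz map $f\colon Z\to Z$, because the pipes have finite length. For a generator $G$ and such an $f$, the problem $\dot z=Gz+f(z)$, $z(0)=z_0$, has a unique mild solution in $C([0,T],Z)$ for every $z_0\in Z$ and $T>0$ [12, Chapter 6, Theorem 1.2]. Theorem 3.1 lets us take $G=\mathcal L|_D$. Since $Z$ does not depend on the parameters $\varepsilon_j$, these solutions can be concatenated along any finite sequence of switches of the $\varepsilon_j$.

## 4. Conclusion

Identity (6) shows that the gas network operator is similar to a system of separate pipes and outflow shifts, perturbed by one explicit bounded operator. The topology and the compressors enter only through $S$ and $K$. The proof uses no inner product, and translations are strongly continuous on $L^p$ for $1\le p<\infty$. It therefore applies word for word with $L^p$ and $W^{1,p}$ in place of $L^2$ and $H^1$ for these $p$.
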